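\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Error Bounds for\\ Factor Augmented Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor augmented quantile regression (FAQR) fits an $\ell_1$-penalized smoothed quantile regression to principal components and their residuals. Wei, Tang, Guo, Hao and Shi state that its $\ell_2$ and $\ell_1$ errors have orders $\sqrt{s}\lambda$ and $s\lambda$, where $s$ is the sparsity and $\lambda$ is the penalty level. We give a short, self-contained proof of these rates. It never differentiates the empirical loss, and it requires only an elementary mean-square bound on the estimated factors. Read literally, the original statement is false: the factors must be aligned with their estimates, and the coefficients must not be too large relative to the accuracy of the principal components. The original proof uses both restrictions implicitly. We make them explicit, weaken the second, and show by counterexamples that neither can be dropped. The proof also allows smaller penalties, larger models and arbitrarily small bandwidths.
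\end{abstract}

\section{Introduction}

Large panels of economic or genomic variables tend to be strongly correlated, and the responses they are used to explain often have heavy tails. The FAQR method of Wei et al.\ \cite{wei} deals with both features. It splits the covariates into common and idiosyncratic parts by principal component analysis (PCA), and then runs a penalized smoothed quantile regression on the two parts together. Their main result, Theorem~1 of \cite{wei}, gives the convergence rates of this estimator. Its proof has to cope with regressors that are estimated, so that the rows of the design are dependent and the linear quantile model holds for them only approximately.

Two lines of earlier work bear on the problem. The first concerns observed regressors. Van de Geer \cite{vdg} analyzed the lasso with a Lipschitz loss by combining the contraction inequality with a localization based on convexity. Belloni and Chernozhukov \cite{bc} developed the theory for the quantile loss. Convolution smoothing is due to Fernandes et al.\ \cite{fgh}, and Tan et al.\ \cite{twz} treated its penalized version through local strong convexity of the empirical loss. The second line concerns estimated factors. Fan et al.\ \cite{fkw,fly} use them in sparse regression, and FAQR is the quantile version of the model in \cite{fly}. Bai and Ng \cite{bn} simplified the theory of PCA for factor models, and bounds through the operator norm of the noise appear in \cite{bar,bg}.

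The only proof of the FAQR rates known to us is that of \cite{wei}. It imports eight rates for PCA, a score bound from \cite{twz} and a deviation inequality of Spokoiny. It then compares the gradient and the Hessian of the smoothed loss at the estimated and true designs, which brings in negative powers of the bandwidth. We work with values of the loss instead. The contributions are the following.
\begin{enumerate}
\item \textbf{A short proof.} One scalar inequality (Lemma~\ref{lem:scalar}) accounts for the curvature of the risk, the smoothing bias and the effect of PCA on the residuals. One maximal inequality, used twice, controls the sampling error of the loss and of the curvature. The PCA bound that we need is proved directly.
\item \textbf{A correct statement.} The theorem of \cite{wei} is false as printed. We prove its rates with the factors aligned and under the size condition \eqref{eq:size}, which is weaker than what the original proof uses. Proposition~\ref{prop} shows that no estimator achieves these rates if either correction is omitted.
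\item \textbf{Weaker conditions.} The lower bound on the bandwidth, the smoothness of the kernel and several conditions on the idiosyncratic components are not needed.
\end{enumerate}

The tools are not new. Localization and contraction are used as in \cite{vdg,bc}. Bounding a quadratic form from below through a truncated Lipschitz function is a familiar device; see \cite{men,wai}. The PCA lemma starts from the singular value bound recorded in \cite{bar} and uses one of the rotation matrices of \cite{bn}. Our contribution is to arrange these tools so that no empirical score, empirical Hessian or row-wise PCA bound is needed.

Section~2 recalls the model and the estimator, and Section~3 states the result. Section~4 gives the counterexamples, and Section~5 concludes. Complete proofs are in the Supplementary Materials at the end of this paper.

\medskip\noindent\textbf{Notation.} For vectors, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual norms, and $\|x\|_n=n^{-1/2}\|x\|_2$ for $x\in\R^n$. For a matrix $A$, we write $\|A\|$ for the operator norm, $\|A\|_{\max}$ for the largest absolute entry and $A_{\cdot j}$ for the $j$th column. The vector of ones is $\one$. We put $\|\xi\|_{\psi_2}=\inf\{t>0:\E\exp(\xi^2/t^2)\le2\}$; for a random vector we take the supremum over its projections on unit vectors. The positive constants $c,C$ may change from line to line and depend only on the constants in the hypotheses. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

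\section{The Factor Augmented Quantile Model}

\subsection{Model}

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
\begin{equation}\label{eq:model}
X_i=Bf_i+u_i,\qquad Y_i=u_i^\top\beta^*+f_i^\top\gamma^*+\varepsilon_i,\qquad \Pr(\varepsilon_i\le0\mid f_i,u_i)=\tau .
\end{equation}
The triples $(f_i,u_i,\varepsilon_i)$ are independent copies of $(f,u,\varepsilon)$. As usual in a factor model, $f\in\R^M$ and $u\in\R^d$ are centered and uncorrelated with each other. The level $\tau\in(0,1)$ and the known number of factors $M$ are fixed, while $n,d\to\infty$. Put
\[
p=d+M,\qquad Z_i=(u_i^\top,f_i^\top)^\top,\qquad \theta^*=(\beta^{*\top},\gamma^{*\top})^\top .
\]
Stacking the observations as rows gives $\X=FB^\top+U$ and the $n\times p$ matrix $Z=(U,F)$.

\subsection{Estimation}

Let the columns of $\wh F/\sqrt n$ be orthonormal eigenvectors of $\X\X^\top$ for its $M$ largest eigenvalues, in decreasing order, chosen as a measurable function of $\X$. Set
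\[
P=n^{-1}\wh F\wh F^\top,\qquad \wh U=(I_n-P)\X,\qquad \wh Z=(\wh U,\wh F).
\]
The rows of $\wh Z$ are $\wh Z_i^\top$, and $\wh\sigma_j^2$ is the empirical variance of its $j$th column.

Let $\rho_\tau(x)=x\{\tau-\mathbb I(x<0)\}$, and let $V$ be a random variable whose density is the kernel $K$. For a bandwidth $h\ge0$, the smoothed loss is $\ell_h(x)=\E\rho_\tau(x+hV)$. It is nonnegative, convex and $1$-Lipschitz. The estimator of \cite{wei} is
\begin{equation}\label{eq:est}
\wh\theta=(\wh\beta^\top,\wh\gamma^\top)^\top\in\operatorname*{argmin}_{\theta\in\R^p}\Big\{\wh Q_h(\theta)+\lambda\sum_{j=1}^p\wh\sigma_j|\theta_j|\Big\},\qquad
\wh Q_h(\theta)=\frac1n\sum_{i=1}^n\ell_h(Y_i-\wh Z_i^\top\theta).
\end{equation}

\section{Asymptotic Properties}

\begin{assumption}[Factor model]\label{as:factor}
$\operatorname{Cov}(f)=I_M$, and for positive constants $C_1,\dots,C_4$,
\[
\|f\|_{\psi_2},\ \|u\|_{\psi_2}\le C_1,\qquad \lambda_{\min}(B^\top B)\ge d/C_2,\qquad \|B\|_{\max}\le C_3,\qquad \lambda_{\min}(\Sigma)\ge C_4,
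\]
where $\Sigma=\operatorname{Cov}(u)$.
\end{assumption}

\begin{assumption}[Sparsity]\label{as:sparse}
$\|\theta^*\|_0\le s$, where $1\le s\le p$ and $\|\cdot\|_0$ counts nonzero entries.
\end{assumption}

\begin{assumption}[Kernel and noise]\label{as:noise}
$K$ is a symmetric probability density with $\zeta_2=\E V^2<\infty$. Almost surely, the conditional density $g$ of $\varepsilon$ given $(f,u)$ is $L_0$-Lipschitz, is bounded by $\bar g$, and satisfies $g(0)\ge\underline g>0$.
\end{assumption}

These conditions are contained in Assumptions~1--4 of \cite{wei}. Finiteness of $\zeta_2$ and the conventions stated after \eqref{eq:model} are taken for granted there. We do not need their conditions on $u^\top u$, on the column sums of $\Sigma$, on $\operatorname{Var}(u_ku_l)$, or on the positivity and derivatives of $K$.

Denote the target rate and the accuracy of PCA by
\[
r=\sqrt s\,\lambda,\qquad \Delta=\sqrt{\frac{\log d}{n}}+\frac1{\sqrt d}.
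\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:factor}--\ref{as:noise} hold. Suppose that $\sqrt{\log d/n}=o(\lambda)$, $r\to0$, $h^2\lesssim r$, and
\begin{equation}\label{eq:size}
\Delta\,\|\theta^*\|_1\lesssim r .
\end{equation}
Then there are a constant $C$ and an orthogonal $M\times M$ matrix $R$, depending on the sample only through $Z$, such that with probability tending to one every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:rates}
\|\wh\theta-\theta^\circ\|_2\le C\sqrt s\,\lambda,\qquad \|\wh\theta-\theta^\circ\|_1\le Cs\lambda,\qquad\text{where }\ \theta^\circ=\begin{pmatrix}\beta^*\\ R\gamma^*\end{pmatrix}.
\end{equation}
If $B^\top B/d$ is diagonal, with decreasing entries whose gaps are bounded away from zero, then $R$ can be taken diagonal with entries $\pm1$. In that case $\theta^\circ=\theta^*$ once the signs of the estimated factors are matched to the true ones.
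\end{theorem}

The tuning in \cite{wei} is a special case. Let $\sigma^2=\max_j\E Z_{1j}^2$, so that $\sigma\asymp1$.

\begin{corollary}[Theorem 1 of \cite{wei}, corrected]\label{cor}
Let Assumptions~\ref{as:factor}--\ref{as:noise} hold, and let
\begin{equation}\label{eq:tuning}
\lambda\asymp s\sigma\sqrt{\frac{\log d\log n}{n}},\qquad s\Big(\frac{\log d\log n}{n}\Big)^{1/5}\to0,\qquad 0\le h\le\sqrt{s^{1/2}\lambda}.
\end{equation}
Then the conclusions of Theorem~\ref{thm} hold under \eqref{eq:size}. In particular, they hold if $\|\theta^*\|_1\lesssim s$ and $n\lesssim d\log d$.
\end{corollary}

Indeed, \eqref{eq:tuning} gives $\lambda/\sqrt{\log d/n}\to\infty$ and $r^2\asymp s^3\log d\log n/n\to0$. Moreover, \eqref{eq:size} becomes
\begin{equation}\label{eq:size2}
\|\theta^*\|_1\lesssim s^{3/2}\sqrt{\log n}\;\min\Big\{1,\sqrt{d\log d/n}\Big\}.
\end{equation}

\begin{remark}[Comparison with the original proof]
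The supplement of \cite{wei} relies on stronger forms of both corrections. Part~(v) of its first lemma compares $\wh f_i$ with $f_i$ without a rotation, so the factors are presumed aligned. Its Hessian lemma replaces $\|\theta^*\|_1$ by $s$. Its Step~I requires $\lambda$ to dominate a term of order $s\sqrt{\log n/d}$, which means $n\lesssim d\log d$. Under these restrictions, \eqref{eq:size2} holds with a factor $\sqrt{s\log n}$ to spare. Thus Corollary~\ref{cor} covers every case addressed by that argument, with the same estimator and the same rates. We also avoid a gap in its Step~II, where an increment of the integrated kernel is replaced by its linear Taylor term with no control of the remainder.
\end{remark}

\begin{remark}[Tuning]
Subject to its other hypotheses, Theorem~\ref{thm} allows any divergent factor in place of the factor $s\sqrt{\log n}$ in $\lambda$. With $\lambda$ as in \eqref{eq:tuning}, it allows the exponent $1/3$ in place of $1/5$. The case $h=0$ is the unsmoothed estimator.
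\end{remark}

\section{Necessity of the Corrections}

The two corrections reflect limits on what the data can identify, so they apply to every method.

\begin{proposition}\label{prop}
Let $M=1$ and $\tau=1/2$, and let $\lambda$ be as in \eqref{eq:tuning}. In each of the following cases there are two sequences of Gaussian models, satisfying all the assumptions of \cite{wei}, such that no estimator has the stated property under both.
\begin{enumerate}
\item[(a)] $|\wh\gamma-\gamma^*|=O_p(r)$, with $s=1$, $|\gamma^*|=1$ and $d=n$.
\item[(b)] $|\wh\gamma|-|\gamma^*|=O_p(r)$, with $s=1$, $|\gamma^*|\le1$ and $d=\lfloor n^{1/3}\rfloor$.
\item[(c)] $|\wh\gamma|-|\gamma^*|=O_p(r)$, with $s=1$, $\gamma^*$ unbounded and $d=n$.
\item[(d)] $\|\wh\beta-\beta^*\|_2=O_p(r)$, with $\Delta\|\theta^*\|_1=\omega_nr$ for any prescribed sequence $\omega_n\to\infty$.
\end{enumerate}
\end{proposition}

Case~(a) shows that alignment is needed. Cases~(b) and~(c) show that, even after alignment, both the dimension and the size of the coefficients must be restricted. Case~(d) shows that Theorem~\ref{thm} becomes false if the right side of \eqref{eq:size} is multiplied by any divergent sequence.

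\section{Discussion}

The rates of FAQR follow from convexity, the Lipschitz property of the loss, and a mean-square bound on the columns of the estimated design. Smoothing matters for computation, but it enters the proof only through a bias of order $h^2$. Condition \eqref{eq:size} is sharp in the worst-case sense of Proposition~\ref{prop}(d); particular models may allow more. We have not considered the adequacy test of \cite{wei}, whose calibration calls for a distributional approximation.

\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

We use four textbook facts \cite[Chapters 2 and 4]{ver}.
\begin{enumerate}
\item[(F1)] Independent centered variables satisfy $\|\sum_i\xi_i\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$.
\item[(F2)] Any variables $\xi_1,\dots,\xi_p$ satisfy $\E\max_j|\xi_j|\le C\sqrt{\log(2p)}\max_j\|\xi_j\|_{\psi_2}$.
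\item[(F3)] (Bernstein) If $(\xi_i,\xi_i')$ are i.i.d.\ pairs with bounded $\psi_2$ norms, then for $0<t\le1$,
$\Pr(|n^{-1}\sum_i\xi_i\xi_i'-\E\xi_1\xi_1'|>t)\le2e^{-cnt^2}$.
\item[(F4)] There is a set of at most $9^{n+d}$ pairs of unit vectors $(x,y)\in\R^n\times\R^d$ such that every $n\times d$ matrix satisfies $\|A\|\le2\max_{(x,y)}x^\top Ay$.
\end{enumerate}

\section{Proof of Theorem \ref{thm}}

The hypotheses give $s\log d/n=o(r^2)$ and $s\le d+M$. Hence
\begin{equation}\label{eq:small}
\Delta\to0,\qquad h\to0,\qquad \sqrt s\,\Delta\le C .
\end{equation}
The vector $Z_1$ has bounded $\psi_2$ norm, and the eigenvalues of $\Omega=\E Z_1Z_1^\top=\operatorname{diag}(\Sigma,I_M)$ lie in $[c,C]$. We begin with three lemmas.

\begin{lemma}[Estimated design]\label{lem:pca}
On an event $\mathcal E$ determined by $Z$, with $\Pr(\mathcal E)\to1$, there is an orthogonal matrix $R$ such that $T=\operatorname{diag}(I_d,R)$ satisfies
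\begin{equation}\label{eq:design}
\|\wh Zv-ZT^\top v\|_n\le C\Delta\|v\|_1\quad(v\in\R^p),\qquad c\le\wh\sigma_j\le\|\wh Z_{\cdot j}\|_n\le C\quad(j\le p).
\end{equation}
Under the gap condition of Theorem~\ref{thm}, $R$ can be taken diagonal.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event
\[
\|U\|\le C(\sqrt n+\sqrt d),\qquad \|n^{-1}Z^\top Z-\Omega\|_{\max}+\|n^{-1}Z^\top\one\|_\infty\le C\Delta .
\]
For unit vectors $x,y$, the sum $x^\top Uy=\sum_ix_iu_i^\top y$ has bounded $\psi_2$ norm by (F1). A union bound over the pairs in (F4) handles the first inequality, and (F3) with a union bound over the entries handles the second. So $\Pr(\mathcal E)\to1$ if $C$ is large. The rest of the proof is deterministic, with $n$ large.

\emph{Factors.} Put $F_\perp=(I_n-P)F$ and $A=n^{-1}\wh F^\top F$, so that $F=\wh FA+F_\perp$. The matrix $P\X$ is a best approximation of $\X$ of rank at most $M$ in operator norm. Thus $\|(I_n-P)\X\|\le\|\X-FB^\top\|=\|U\|$, and
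\[
\sqrt{d/C_2}\,\|F_\perp\|\le\|F_\perp B^\top\|=\|(I_n-P)(\X-U)\|\le2\|U\| .
\]
It follows that $\|F_\perp\|\le C\sqrt n\Delta$. Since $nA^\top A=F^\top F-F_\perp^\top F_\perp$, we get $\|A^\top A-I_M\|\le C\Delta$. Replacing the singular values of $A$ by ones gives an orthogonal $R$ with $\|A-R\|\le C\Delta$. Therefore
\begin{equation}\label{eq:F}
\|\wh F-FR^\top\|=\|\wh F(R-A)-F_\perp\|\le C\sqrt n\Delta .
\end{equation}

\emph{Idiosyncratic components.} Let $b_j^\top$ be the $j$th row of $B$. Then $\wh U_{\cdot j}-U_{\cdot j}=F_\perp b_j-PU_{\cdot j}$. Here $\|F_\perp b_j\|_n\le C\Delta$, and
\[
\|PU_{\cdot j}\|_n=n^{-1}\|\wh F^\top U_{\cdot j}\|_2\le n^{-1}\|F^\top U_{\cdot j}\|_2+n^{-1}\|\wh F-FR^\top\|\,\|U_{\cdot j}\|_2\le C\Delta .
\]
Together with \eqref{eq:F}, this bounds every column of $\wh Z-ZT^\top$ by $C\Delta$ in $\|\cdot\|_n$. The first part of \eqref{eq:design} follows from the triangle inequality.

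\emph{Weights.} Each column of $ZT^\top$ equals $Zv$ for some $v$ with $\|v\|_2=1$ and $\|v\|_1\le\sqrt M$. On $\mathcal E$ its mean is $O(\Delta)$ and its mean square is $v^\top\Omega v+O(\Delta)$. By the bound just proved, the same is true of the corresponding column of $\wh Z$. This gives the second part of \eqref{eq:design}.

\emph{Signs.} Suppose that $D=B^\top B/d$ satisfies the gap condition. The matrix $\wh B=n^{-1}\X^\top\wh F=BA^\top+n^{-1}U^\top\wh F$ obeys $\|\wh B-BR^\top\|\le C\sqrt d\Delta$, because $\|B\|\le C\sqrt d$. So $\wh D=\wh B^\top\wh B/d$ is within $C\Delta$ of $RDR^\top$. As $\wh D$ is diagonal with nonincreasing entries, Weyl's inequality gives $\|\wh D-D\|\le C\Delta$. Hence $\|DR-RD\|\le C\Delta$. The entries of $DR-RD$ are $(D_{kk}-D_{ll})R_{kl}$, so the off-diagonal entries of $R$ are $O(\Delta)$. Thus $R$ is within $C\Delta$ of a diagonal matrix of signs. That matrix can replace $R$ above, where we used only orthogonality and $\|A-R\|\le C\Delta$.
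\end{proof}

We measure curvature by the truncated square $\phi(t)=\min(t^2,1)$. It is $2$-Lipschitz. Since $\sqrt\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:phi}
\phi(x)\ge\tfrac12\phi(y)-(x-y)^2\qquad(x,y\in\R).
\end{equation}

\begin{lemma}[A scalar inequality]\label{lem:scalar}
If $h$ is below a sufficiently small constant, then almost surely, for all $a,t\in\R$,
\[
\E\{\ell_h(\varepsilon+a-t)-\ell_h(\varepsilon+a)\mid f,u\}\ge c\,\phi(t)-C(a^2+h^4).
\]
\end{lemma}

\begin{proof}
Let $G$ be the conditional distribution function of $\varepsilon$, and put $m(t)=\E\{\ell_h(\varepsilon-t)-\ell_h(\varepsilon)\mid f,u\}$. This is finite because $\ell_h$ is Lipschitz, and $m'(t)=\E_VG(t-hV)-\tau$. Since $\E V=0$, $G(0)=\tau$ and $G'=g$ is $L_0$-Lipschitz, Taylor's formula gives
\[
\Big|m'(t)-\int_0^tg(x)\,dx\Big|\le b_h:=\tfrac12L_0\zeta_2h^2 .
\]
In particular, $m(-a)\le\bar ga^2/2+b_h|a|\le C(a^2+h^4)$.

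Let $t_0=\min\{1,\underline g/(2L_0)\}$, so that $g\ge\underline g/2$ on $[-t_0,t_0]$. Then
\[
\operatorname{sign}(t)\,m'(t)\ge\tfrac12\underline g\min(|t|,t_0)-b_h .
\]
For small $h$, the right side is nonnegative when $|t|\ge t_0$. Integrating, with $w=\min(|t|,t_0)$, we obtain
\[
m(t)\ge\tfrac14\underline gw^2-b_hw\ge\tfrac18\underline gw^2-2b_h^2/\underline g\ge c\,\phi(t)-Ch^4 .
\]
The expectation in the lemma equals $m(t-a)-m(-a)$, and $\phi(t-a)\ge\phi(t)/2-a^2$ by \eqref{eq:phi}.
\end{proof}

The third lemma is the standard symmetrization and contraction bound \cite{lt}. For completeness we include the short proof of its one-sided form, following \cite[Chapter 26]{ssbd}.

\begin{lemma}[A maximal inequality]\label{lem:max}
Let $(\xi_i,W_i)$, $i\le n$, be independent, with $W_i\in\R^p$ and $\max_jn^{-1}\sum_i\|W_{ij}\|_{\psi_2}^2\le C$. Let $q_i(v)=\chi_i(\xi_i,W_i^\top v)$, where each $\chi_i(\xi,\cdot)$ is $2$-Lipschitz and vanishes at zero. Then for $\varrho>0$,
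\[
\E\sup_{\|v\|_1\le\varrho}\frac1n\sum_{i=1}^n\{\E q_i(v)-q_i(v)\}\le C\varrho\sqrt{\frac{\log(2p)}n}.
\]
\end{lemma}

\begin{proof}
Let $\eta_i$ be independent random signs. Introducing an independent copy of the sample and applying Jensen's inequality bounds the left side by $2\E\sup_vn^{-1}\sum_i\eta_iq_i(v)$. Now fix the sample. For any bounded function $H$, averaging over $\eta_i$ gives
\begin{align*}
\E_{\eta_i}\sup_v\{H(v)+\eta_iq_i(v)\}
&=\tfrac12\sup_{v,v'}\{H(v)+H(v')+q_i(v)-q_i(v')\}\\
&\le\tfrac12\sup_{v,v'}\{H(v)+H(v')+2|W_i^\top(v-v')|\}\\
&=\E_{\eta_i}\sup_v\{H(v)+2\eta_iW_i^\top v\}.
\end{align*}
The last step uses the symmetry between $v$ and $v'$ to remove the absolute value. Applying this for $i=1,\dots,n$ in turn leaves the bound $4\varrho\,\E\|n^{-1}\sum_i\eta_iW_i\|_\infty$. Facts (F1) and (F2) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
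Take $\mathcal E$, $R$ and $T$ from Lemma~\ref{lem:pca}. Both $T$ and $T^\top$ preserve the $\ell_2$ norm and enlarge the $\ell_1$ norm by at most the factor $\sqrt M$. The vector $\theta^\circ=T\theta^*$ has at most $s+M$ nonzero entries. Put $a=Z\theta^*-\wh Z\theta^\circ\in\R^n$. On $\mathcal E$, by \eqref{eq:design} and \eqref{eq:size},
\begin{equation}\label{eq:a}
Y_i-\wh Z_i^\top(\theta^\circ+\delta)=\varepsilon_i+a_i-\wh Z_i^\top\delta,\qquad \|a\|_n\le C\Delta\|\theta^\circ\|_1\le Cr .
\end{equation}
For a constant $L$ to be chosen in Step~III, define
\[
\mathcal N=\{\delta\in\R^p:\|\delta\|_1\le Ls\lambda,\ \|\delta\|_2\le1\},\qquad \Gamma(\delta)=\frac1n\sum_{i=1}^n\phi(\wh Z_i^\top\delta).
\]
We shall apply Lemma~\ref{lem:max} twice with $\varrho=\sqrt MLs\lambda$. For fixed $L$ its bound is $o(r^2)$, because $\sqrt{\log d/n}=o(\lambda)$. The supremum in the lemma is nonnegative, so by Markov's inequality it is at most $r^2$ with probability tending to one. For this reason, none of the constants $c,C$ below depends on $L$.

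\medskip\noindent\emph{Step I: The loss dominates $\Gamma$.}
Condition on a value of $Z$ in $\mathcal E$. Then $\wh Z_i$ and $a_i$ are nonrandom, and the $\varepsilon_i$ are independent. Apply Lemma~\ref{lem:max} with
\[
\xi_i=\varepsilon_i,\qquad W_i=\wh Z_i,\qquad \chi_i(\varepsilon,t)=\ell_h(\varepsilon+a_i-t)-\ell_h(\varepsilon+a_i).
\]
Its condition on $W_i$ holds uniformly on $\mathcal E$, since $\|\wh Z_{\cdot j}\|_n\le C$. Lemma~\ref{lem:scalar} bounds the conditional means from below. Using \eqref{eq:a} and $h^2\lesssim r$, we find that with probability tending to one, for all $\delta\in\mathcal N$,
\begin{equation}\label{eq:I}
\wh Q_h(\theta^\circ+\delta)-\wh Q_h(\theta^\circ)\ge c\,\Gamma(\delta)-C(\|a\|_n^2+h^4)-r^2\ge c\,\Gamma(\delta)-Cr^2 .
\end{equation}

\medskip\noindent\emph{Step II: A lower bound for $\Gamma$.}
For $0<\kappa\le1$ we have $\phi(t)\ge\kappa t^2-\kappa^2t^4$. Also $\E(Z_1^\top v)^2\ge c\|v\|_2^2$ and $\E(Z_1^\top v)^4\le C\|v\|_2^4$. Taking $\kappa$ to be a small constant gives $\E\phi(Z_1^\top v)\ge c\|v\|_2^2$ for $\|v\|_2\le1$. Apply Lemma~\ref{lem:max}, now unconditionally, with $W_i=Z_i$ and $\chi_i(\xi,t)=\phi(t)$. With probability tending to one,
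\[
\frac1n\sum_{i=1}^n\phi(Z_i^\top v)\ge c\|v\|_2^2-r^2\qquad\text{whenever }\|v\|_1\le\varrho\text{ and }\|v\|_2\le1 .
\]
As this is uniform in $v$, we may take $v=T^\top\delta$. Then \eqref{eq:phi} and \eqref{eq:design} give, for all $\delta\in\mathcal N$,
\begin{equation}\label{eq:II}
\Gamma(\delta)\ge c\|\delta\|_2^2-r^2-C\Delta^2\|\delta\|_1^2 .
\end{equation}

\medskip\noindent\emph{Step III: Localization by convexity.}
Work on the event where \eqref{eq:design}, \eqref{eq:I} and \eqref{eq:II} hold. Let $\mathcal S$ be the set of $\delta$ for which the objective in \eqref{eq:est} is no larger at $\theta^\circ+\delta$ than at $\theta^\circ$. It is convex and contains both $0$ and $\wh\theta-\theta^\circ$. (A minimizer exists because $\wh Q_h\ge0$ and $\wh\sigma_j\ge c$.)

Let $\delta\in\mathcal S\cap\mathcal N$. For real $x,y$ we have $|x+y|-|x|\ge|y|-2\min(|x|,|y|)$. Combining this with \eqref{eq:I} and $c\le\wh\sigma_j\le C$ yields
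\begin{equation}\label{eq:basic}
\Gamma(\delta)+\lambda\|\delta\|_1\le Cr^2+C\lambda\sum_{j=1}^p\min(|\theta_j^\circ|,|\delta_j|).
\end{equation}
We bound the last sum in two ways. First, it is at most $\|\theta^\circ\|_1$. Since $\Gamma\ge0$, we get $\|\delta\|_1\le C(s\lambda+\|\theta^*\|_1)$. By \eqref{eq:small} and \eqref{eq:size}, this gives $\Delta\|\delta\|_1\le Cr$, so \eqref{eq:II} reduces to $\Gamma(\delta)\ge c\|\delta\|_2^2-Cr^2$. Second, the sum is at most $\sqrt{s+M}\,\|\delta\|_2$. Hence \eqref{eq:basic} gives $\|\delta\|_2^2+\lambda\|\delta\|_1\le Cr^2+Cr\|\delta\|_2$, and therefore
\begin{equation}\label{eq:final}
\|\delta\|_2^2+\lambda\|\delta\|_1\le C_*r^2=C_*s\lambda^2,
\end{equation}
with $C_*$ independent of $L$.

Choose $L=2C_*$, and take $n$ so large that $C_*r^2<1$. By \eqref{eq:final}, $\mathcal S$ does not meet the boundary of $\mathcal N$. Since $\mathcal S$ is convex and contains $0$, it lies inside $\mathcal N$. So \eqref{eq:final} holds for $\delta=\wh\theta-\theta^\circ$, which proves \eqref{eq:rates}. The assertion about signs is the last part of Lemma~\ref{lem:pca}.
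\end{proof}

\section{Proof of Proposition \ref{prop}}

Suppose that the laws of the data under two models have total variation distance tending to zero, while the distance between the two targets, divided by $r$, diverges. Then no estimator is within $O_p(r)$ of its target under both. We exhibit such a pair in each case.

Take $f$, $u$ and $\varepsilon$ independent, centered and Gaussian, with $\operatorname{Var}(f)=1$. Unless stated otherwise, $B=\one$, $\Sigma=I_d$, $\operatorname{Var}(\varepsilon)=1$ and $\beta^*=0$. In every model below, the entries of $B$, the variance of $\varepsilon$, and the eigenvalues and absolute column sums of $\Sigma$ lie in $[1,2]$. Gaussianity then gives $\E|u^\top u-\operatorname{tr}\Sigma|^4\le Cd^2$ and $\operatorname{Var}(u_ku_l)\ge1$. The growth condition in \eqref{eq:tuning} also holds. So all the hypotheses of \cite{wei} are met, for example with the Gaussian kernel and $h=\sqrt r$.

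(a) Take $(B,\gamma^*)=(\one,1)$ and $(B,\gamma^*)=(-\one,-1)$. The laws of the data coincide, and the values of $\gamma^*$ differ by $2$.

(b) Let $k=\sqrt{1+1/d}$. In the first model take $\Sigma=I_d+\one\one^\top/d$ and $\gamma^*=1$. In the second take $B=k\one$, $\gamma^*=1/k$ and $\operatorname{Var}(\varepsilon)=2-k^{-2}$. Both give
\[
\operatorname{Cov}(X)=I_d+k^2\one\one^\top,\qquad \operatorname{Cov}(X,Y)=\one,\qquad \operatorname{Var}(Y)=2,
\]
so the laws coincide. The values of $|\gamma^*|$ differ by $1-1/k\asymp n^{-1/3}$, whereas $r\asymp n^{-1/2}\log n$.

(c) Take $(B,\gamma^*)=(k\one,kn)$, with $k=1$ and with $k=1+1/n$. In both models the data are the same function of $(kf_i,u_i,\varepsilon_i)_{i\le n}$. The Kullback--Leibler divergence is thus at most $n\{(k^2-1)/2-\log k\}$ with $k=1+1/n$, which is $O(1/n)$. By Pinsker's inequality the total variation distance tends to zero, while the values of $|\gamma^*|$ differ by $1$.

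(d) Let $d=\lfloor\log n\rfloor$ and $s=d+1$. Take $\theta^*=\pm k(\one^\top,-1)^\top$, with $k>0$ chosen so that $\Delta\|\theta^*\|_1=\omega_nr$. Then $Y=\pm k(\one^\top u-f)+\varepsilon$ is uncorrelated with $X=\one f+u$, hence independent of it. The two signs therefore give the same law. Since $\Delta\asymp d^{-1/2}$, the two values of $\beta^*$ are at distance $2k\sqrt d\asymp\Delta\|\theta^*\|_1=\omega_nr$. \qed

\end{document}
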